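\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\op{\mathrm{op}}
\def\TM{T_{\mathrm{Muon}}}
\def\fn{f_{\mathrm{near}}}
\def\ff{f_{\mathrm{far}}}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\prog}{prog}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{To Keep Muon's Worst-Case Rate on Square Matrices\\ with Sublinear State, an Optimizer Must Read Its Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under operator-norm smoothness and bounded gradient variance, Muon reaches nuclear-norm stationarity $\epsilon$ on an $m\times n$ matrix with $O(\TM)$ stochastic gradients, where $\TM=mL\Delta\sigma^2/\epsilon^4$, $m\le n$ and $\epsilon\le\sigma$.
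We ask whether this guarantee survives when the optimizer state is compressed.
For square matrices, the answer depends on whether the optimizer reads the weights it updates.
Subspace, residual-correction and quantized variants of Muon, run without weight decay, only add to the weights.
We prove that every such \emph{write-only} optimizer with $M$ bits of state is slower than Muon by a factor $\Omega((m^2/(M+m))^{1/10}K^{-1/2})$, provided that this factor and $K=L\Delta/\epsilon^2$ exceed a constant.
A write-only optimizer therefore needs $\Omega(m^2)$ bits to keep Muon's guarantee, whatever its subspaces, rank schedule or computation.
In contrast, we give an optimizer that reads the weights and keeps no state apart from a step counter and read-only random bits.
It attains $\TM$ up to one logarithmic factor on a weight grid only a constant factor finer than is needed to represent a solution, provided that $mn$ exceeds this logarithm.
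With logarithmically many further bits of weight precision, it attains $O(\TM)$.
\end{abstract}

\section{Introduction}
Muon \citep{jordan} averages stochastic gradients in a dense buffer and moves along the matrix sign of the average.
Its guarantee is now well understood.
Suppose that an objective on $\R^{m\times n}$, $m\le n$, is $L$-smooth in the operator norm, has initial gap $\Delta$, and has gradient variance $\sigma^2$.
For $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$, Muon reaches nuclear-norm stationarity $\epsilon$ with $O(\TM)$ stochastic gradients, where
\[
\TM:=mL\Delta\sigma^2/\epsilon^4 .
\]
This is optimal in high dimension \citep{zhanglin}.
The price is a buffer as large as the weight matrix.

Memory-efficient variants shrink the buffer, and their guarantees weaken as they do.
DRAM \citep{dram} keeps momentum in a rank-$k$ subspace made of principal and random directions.
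It retains the order $\epsilon^{-4}$, but its best bound exceeds $\TM$ by a factor $(m/k)^3$.
PMRC \citep{pmrc} also writes the discarded part of each gradient into the weights, and measures that part in the weaker Frobenius norm.
Such losses might be removable by a better subspace, schedule or analysis.
We therefore ask: \emph{can any optimizer with a small state keep the full guarantee of Muon under the same assumptions?}

Counting information does not settle this question, because the weights are themselves a full-size accumulator.
SGD has no state and still sums every gradient it sees.
What it cannot do is inspect that sum and normalize it.
We show that this distinction decides the answer for square matrices.
Table~\ref{tab} summarizes the results, and our contributions are as follows.
\begin{itemize}
\item We prove a memory--sample trade-off for all \emph{write-only} optimizers, whose updates may depend arbitrarily on their state and the current stochastic gradient, but not on the weights. For square matrices and fixed, sufficiently large $L\Delta/\epsilon^2$, a state of $\mu\ge1/m$ bits per parameter costs a factor $\Omega(\mu^{-1/10})$ as $\mu\to0$. Only bounded variance is assumed.
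\item We introduce a hard instance in which writing a noisy gradient does damage that later gradients do not reveal. The instance is defined on the whole space, and the proof places no bound on the optimizer's steps or iterates.
\item We show that reading the weights removes the obstruction. An in-place form of Muon keeps no separate state and loses one logarithmic factor at a weight resolution that is optimal up to a constant, when $mn$ exceeds that logarithm. Its main component is a streaming quantizer with small relative error in nuclear norm and $O(1)$ bits per entry.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Square $m\times m$ matrices, with $m$ large, $\sigma/\epsilon\ge1$ fixed, and $L\Delta/\epsilon^2$ a fixed large constant. The slowdown is the number of stochastic gradients divided by $\TM$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
Method & Reads weights & State & Slowdown\\
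\midrule
Muon & no & $m^2$ numbers & $O(1)$\\
DRAM, rank $k$ & no & $O(mk)$ numbers & $O((m/k)^3)$\\
Any method (Theorem~\ref{thm:lower}) & no & $\mu m^2$ bits, $1/m\le\mu\ll1$ & $\Omega(\mu^{-1/10})$\\
Theorem~\ref{thm:upper} & no & $O(m^2)$ bits & $O(\log m)$\\
Theorem~\ref{thm:upper}, $O(1)$ spare bits per weight & yes & none & $O(\log m)$\\
Theorem~\ref{thm:upper}, $O(\log m)$ spare bits per weight & yes & none & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
We discuss guarantees for Muon and its low-memory variants, followed by lower bounds and the techniques that we borrow.

\subsection{Muon and Its Memory-Efficient Variants}
GaLore \citep{galore} keeps optimizer states in the leading singular subspace of a stochastic gradient.
GoLore \citep{golore} shows that this can fail and restores convergence with random subspaces.
\citet{dram} combine the two choices for Muon and prove rates that agree with Muon's up to factors depending on the rank schedule.
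Their paper is our starting point, and we use its smoothness, variance and stationarity conditions.
Our lower bound shows that a polynomial factor of this kind is unavoidable for finite-precision states.
It also covers residual corrections \citep{pmrc}, whose updates have full rank.

\citet{zhanglin} and \citet{hubler} prove that Muon is optimal in high dimension when memory is unrestricted.
\citet{tao} show that SGD and momentum SGD with constant hyperparameters lose a factor of at least $m$.
Their lower bounds concern those two update rules.
They use a covariance bound $\Sigma^2$, under which $m\sigma^2$ improves to $\|\Sigma\|_*^2$ in Muon's rate.
This quantity can be $m$ times smaller, so a slowdown relative to the covariance-based rate need not be a slowdown relative to $\TM$.
Our lower bound is relative to the larger benchmark.

\subsection{Lower Bounds and Memory}
Memory--query trade-offs for convex optimization \citep{marsden,menart} charge for all storage, including the iterate.
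Here the iterate is free, and only the additional state is charged.
\citet{wu} study streaming mean estimation, where limited memory costs a logarithmic factor similar to the one in our upper bound.

Our instance adapts the chain function of \citet{carmon} and the rarely informative oracle of \citet{arjevani}.
The idea that noise can push an iterate onto a higher plateau appears in the lower bound for SGD of \citet{drori}.
Our step from correlation with the signal to correlation with the noise is in the spirit of fingerprinting arguments \citep{bun}.
For the upper bound, storing data in low-order bits of weights is a known device \citep{song}, related in spirit to catalytic computation \citep{buhrman}.
We analyze it as randomized smoothing \citep{duchi}.

\section{Method}
We define the two kinds of optimizer, describe both constructions, and then state the guarantees.
Throughout, $c$ and $C$ denote positive universal constants whose values may change.

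\subsection{Write-Only and In-Place Optimizers}
We minimize $F:\R^{m\times n}\to\R$ with $m\le n$.
At step $t$ the optimizer receives $G_t=G(X_t,\xi_t)$, where the $\xi_t$ are i.i.d.
A \emph{write-only optimizer with $M$ bits} has a state $Z_t\in\{0,1\}^M$, with $Z_0$ fixed, and performs
\begin{equation}\label{eq:wo}
(Y_t,Z_{t+1})=\mathcal A_t(Z_t,G_t,\omega),\qquad X_{t+1}=X_t+Y_t .
\end{equation}
An \emph{in-place optimizer with resolution $\delta$} has no state and performs
\[
X_{t+1}=\mathcal A_t(X_t,G_t,\omega)\in\delta\Z^{m\times n}.
\]
In both models the maps $\mathcal A_t$ are measurable and otherwise arbitrary, and may depend on the problem parameters.
The step counter, the read-only random string $\omega$ and the workspace used within a step are free.
A buffer that accumulates several oracle answers counts as state.
With finite-precision states and no weight decay, Muon, Adam, GaLore, GoLore, DRAM and PMRC all have the form~(\ref{eq:wo}).

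\subsection{Noise That Cannot Be Undone}
This subsection gives the intuition for the lower bound. Appendix~\ref{app:lower} contains the proof.

\textbf{Principal noise.}
Split the columns of a $d\times d$ matrix into $p$ blocks of width $r$.
The useful direction is a Gaussian matrix $U$, whose spectrum is flat.
An informative answer shows one block of $U$ plus a noise term $\pm VO_j$.
Here $V\in\R^{d\times r}$ is a fixed Gaussian matrix and $O_j$ is a random rotation.
All noise terms share one column space, so they form the principal part of a sum of answers, and the matrix sign suppresses them.
Within a single answer, however, signal and noise are identically distributed.
An optimizer that cannot remember $V$ writes as much noise as signal.

\textbf{Hidden staircases.}
Because the noise has low rank, operator-norm smoothness allows us to penalize it heavily.
A quadratic penalty does not serve, since its gradient tells the optimizer how to erase the noise.
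We instead use a staircase with a secret offset in each noise direction.
Most writes land on a flat part, where they raise the objective and leave no trace in the gradient.

\textbf{Large iterates.}
An optimizer could amplify a little knowledge by taking a huge step.
A norm penalty would prevent this, but its gradient would reveal $X$ and make the weights readable.
We therefore pass very gradually, as $\|X\|_F$ grows, to a second problem that is too long to solve in the available time.
The radial derivative is then small enough for the oracle to withhold it throughout the run.

\subsection{In-Place Muon}
A nuclear-norm ball has small volume, which allows a gradient to be stored accurately with few bits.

\begin{lemma}[Streaming quantizer]\label{lem:quant}
Let $\bar G\in\R^{m\times n}$ arrive in consecutive chunks of entries, in row-major order, and let $\epsilon>0$.
There is a deterministic procedure that returns $\widehat A$ with
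$\|\widehat A-\bar G\|_*\le\max\{\epsilon/100,\|\bar G\|_*/15\}$.
Between chunks it stores $11mn$ bits and one nonnegative integer of size $O(\log(2+\|\bar G\|_*/\epsilon))$.
\end{lemma}

Algorithm~\ref{alg} averages one chunk at a time and passes the result to this quantizer.
Its \emph{record} consists of the quantizer's memory and the running sums for the current chunk.
The record is encoded as a matrix modulo an odd integer $q$ and kept in the low-order digits of the weights:
\begin{equation}\label{eq:pack}
X_t=\bar X+\delta\,[(\mathrm{record}_t+\Omega_t)\bmod q],\qquad \bar X\in q\delta\Z^{m\times n}.
\end{equation}
Residues are taken symmetrically about zero, and the masks $\Omega_t$ are independent uniform matrices drawn from $\omega$.
Both $\bar X$ and the record can be recovered from $X_t$ and $\Omega_t$.
The mask turns the stored digits into centered noise that is independent of the record.
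Below, $\mathrm{round}$ denotes independent unbiased rounding of each entry to a neighboring point of $q\delta\Z$.

\begin{algorithm}[t]
\caption{In-Place Muon}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $X_0\in\delta\Z^{m\times n}$, stepsize $\eta$, batch size $\tau$, number of chunks $\ell$, number of rounds $S$
\STATE Set $\bar X=\mathrm{round}(X_0)$; from now on, store $\bar X$ and the record by~(\ref{eq:pack}) after every step
\FOR{$s=0,\ldots,S-1$}
\STATE Reset the quantizer
\FOR{each of the $\ell$ chunks}
\STATE Average this chunk over $\tau$ fresh stochastic gradients and pass it to the quantizer
\ENDFOR
\STATE Obtain $\widehat A$ from the quantizer and set $\bar X\leftarrow\mathrm{round}(\bar X-\eta\msign(\widehat A))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}
A \emph{problem} is a triple $(F,G,X_0)$ satisfying the following assumptions.
\begin{assumption}\label{a1}
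$F(X_0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}\label{a2}
For every $X$, $\E\,G(X,\xi)=\nabla F(X)$ and $\E\|G(X,\xi)-\nabla F(X)\|_F^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{a3}
For all $X,Y$, $\|\nabla F(X)-\nabla F(Y)\|_*\le L\|X-Y\|_\op$.
\end{assumption}
As in \citet{zhanglin}, the oracle returns no function values and may be any map satisfying Assumption~\ref{a2}.
An optimizer \emph{succeeds in $T$ steps} if $\frac1T\sum_{t<T}\E\|\nabla F(X_t)\|_*\le\epsilon$ on every problem.
For in-place optimizers, $X_0$ is required to lie on the grid.
We write $K=L\Delta/\epsilon^2$.

\begin{theorem}\label{thm:lower}
Suppose that $\sigma\ge\epsilon$, $K\ge C$, and
\[
P:=\left(\frac{m^2}{M+m}\right)^{1/10}K^{-1/2}\ge C .
\]
There is a distribution over problems with $X_0=0$ such that, for every write-only optimizer with $M$ bits and every $t\le cP\,\TM$,
\[
\Pr\big(\|\nabla F(X_t)\|_*\ge2\epsilon\big)\ge3/4 .
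\]
In particular, no such optimizer succeeds in $T\le cP\,\TM$ steps.
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that $\sigma\ge\epsilon$, $K\ge C$, and $mn\ge\Lambda:=\lceil\log_2(2nK\sigma/\epsilon)\rceil$.
Let $\delta_*=\epsilon/(L\sqrt n)$ and $w\in\{1,\ldots,\Lambda\}$.
\begin{enumerate}
\item[(a)] For every $0<\delta\le2^{-Cw}\delta_*$, Algorithm~\ref{alg}, with the parameters of Appendix~\ref{app:upper}, is an in-place optimizer with resolution $\delta$ that succeeds in $O((\Lambda/w)\TM)$ steps.
\item[(b)] A write-only optimizer with $O(wmn)$ bits succeeds in $O((\Lambda/w)\TM)$ steps.
\item[(c)] For every $\delta\ge21\delta_*$, some problem has $\|\nabla F(X)\|_*>\epsilon$ at all $X\in\delta\Z^{m\times n}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $K\ge C$ and $\sigma/\epsilon\ge1$, and let $m=n\to\infty$.
A write-only optimizer that succeeds in at most $\lambda\TM$ steps, where $1\le\lambda=o(m^{1/10})$, needs $\Omega(m^2/\lambda^{10})$ bits of state.
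An in-place optimizer with resolution $\delta_*/\mathrm{poly}(m)$ succeeds in $O(\TM)$ steps with no state.
\end{corollary}

\textbf{Remark.}
For $n=O(m)$, a rank-$k$ state with a fixed word length has $M=O(mk)$.
At fixed $K$ and large $m/k$, it therefore loses a factor $\Omega((m/k)^{1/10})$ under every rank-allocation rule, adaptive or not.
Theorem~\ref{thm:lower} applies when $K$ is at most a small multiple of $(m^2/(M+m))^{1/5}$.
It does not cover weight decay, or methods that evaluate one sample at several points.
Theorem~\ref{thm:upper}(a) occupies $O(w)$ digits of each weight beyond those required by part (c).
For $w<\Lambda$, its encoding is not claimed to be computationally efficient.
For $w=\Lambda$, there is a single chunk and the quantizer's memory never has to be encoded.

\section{Conclusion}
Under operator-norm smoothness and bounded variance, a write-only optimizer on square matrices needs a constant number of state bits per parameter to keep Muon's worst-case guarantee.
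An optimizer that reads its weights can keep its working data in their spare digits.
We have not determined the optimal exponent in the trade-off.
It also remains open whether the slowdown persists as $\epsilon\to0$ at a fixed compression ratio, and whether it persists under weight decay.

\appendix
\section{Detailed Lower-Bound Analysis}\label{app:lower}

\subsection{Normalized Bound and Parameter Choices}
We fix three universal constants in order: $C_1\ge1$ large, $c_1$ small, and $C_0$ large.
Until Appendix~\ref{app:scale}, the generic constants $c,C$ do not depend on these three.
Let $N,p,r$ be positive integers, let $d=pr$ and $\bar\sigma\ge1/20$, and assume
\begin{equation}\label{eq:size}
C_0N^5p^{10}(M+d)\le d^2 .
\end{equation}
Set
\[
B=Np^2,\quad H=B+1,\quad J=100B^2,\quad Q=2H+J,\quad R=C_1H\sqrt{Npd},\quad T_0=c_1Npd\bar\sigma^2 .
\]
Condition~(\ref{eq:size}) gives $d\ge C_0N^5p^{10}$ and hence $Q^2\le Cr/C_0$.

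\begin{theorem}\label{thm:norm}
There is a universal constant $L_0$ with the following property.
Under~(\ref{eq:size}), there is a distribution over problems on $\R^{d\times d}$ with $X_0=0$ and $(\Delta,\sigma,L)=(512N,\bar\sigma,L_0)$ such that every write-only optimizer with $M$ bits satisfies
$\Pr(\|\nabla F(X_T)\|_*\ge1/10)\ge3/4$ for each $T\le T_0$.
\end{theorem}

\paragraph{Hidden data.}
All of the following are drawn independently.
The matrices $U^1,\ldots,U^H,W^1,\ldots,W^H\in\R^{d\times d}$ and $V\in\R^{d\times r}$ have i.i.d.\ $\mathcal N(0,1/d)$ entries.
The rotations $O_1,\ldots,O_J$ are Haar distributed on $SO(r)$.
The offsets $\theta_1,\ldots,\theta_J$ are uniform on $[0,1)$.

Split the columns into $p$ blocks of width $r$, and let $A_{[i]}$ be the matrix $A$ with all blocks except the $i$-th set to zero.
Assign to each $j\le J$ a block $i(j)$, using every block equally often.
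Let $E_j\in\R^{d\times d}$ equal $VO_j$ on block $i(j)$ and zero elsewhere.
We call the $Q$ matrices $U^h,W^h,E_j$ \emph{atoms}, and define
\[
x_h(X)=\frac{\ip{X}{U^h}}{d},\qquad y_h(X)=\frac{\ip{X}{W^h}}{d},\qquad a_j(X)=\frac{\ip{X}{E_j}}{r},\qquad \rho(X)=\frac{\|X\|_F}{R}.
\]

\paragraph{Objective.}
Fix smooth nondecreasing functions $\Psi,\Gamma$ on $\R$.
The function $\Psi$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.
The function $\Gamma(z)$ equals $0$ for $z\le-2$, $z+2$ for $|z|\le1$, and $4$ for $z\ge2$.
For $z\in\R^H$, with $z_0=1$, put
\[
\gamma_h(z)=\Psi(z_{h-1})\Gamma(z_h)-\Psi(-z_{h-1})\Gamma(-z_h),\qquad
\prog(z)=\max\{h\ge0:|z_h|>1/2\}.
\]
Each $\gamma_h$ is nondecreasing in both arguments, satisfies $|\gamma_h|\le4$, and has bounded derivatives.
Its derivatives involving $z_i$ vanish when $|z_i|\ge2$.
Moreover,
\begin{equation}\label{eq:chain}
\partial_i\gamma_h(z)=0\ \text{ if } i>\prog(z)+1,\qquad
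\partial_h\gamma_h(z)=1\ \text{ if $h$ is the first index with }|z_h|<1 .
\end{equation}
If $\prog(z)<H$, this first index exists and is at most $\prog(z)+1$.

The staircase with offset $\theta$ is
\[
\phi_\theta(a)=p^{-2}\sum_{k=1}^{p^2}\Psi\big(8(p|a|-k-\theta)\big).
\]
It vanishes for $|a|\le1/p$.
At most one summand has a nonzero derivative at any point, so $|\phi_\theta'|\le C/p$ and $|\phi_\theta''|\le C$.
We have $\phi'_\theta(a)\ne0$ only if $p|a|-\theta\in\Z+(1/16,1/8)$.
Every summand with $k\le p|a|-9/8$ equals one.
Consequently, whenever $|a-\alpha|\le1/(16p)$,
\begin{equation}\label{eq:stair}
\phi_\theta(a)\ge\min\{1,|\alpha|/p\}-3/p^2,\qquad
\phi_\theta'(a)=0\ \text{ unless }\ p|\alpha|-\theta\in\Z+[0,1/4].
\end{equation}
Define the penalty $\Phi=\sum_j\phi_{\theta_j}(a_j)$ and the budget $D=512N+64H(\Gamma(\Phi/H)-2)$. Then
\begin{equation}\label{eq:budget}
512N+64\min\{\Phi,H\}\le D\le640H .
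\end{equation}
With $\chi(\rho)=1-\Psi(\rho/2)$, let
\[
\fn=D-\sum_{h=1}^H\Psi\Big(\frac{D}{8h}\Big)\gamma_h(x),\qquad
\ff=\rho\Big(4H-\sum_{h=1}^H\gamma_h(y/\rho)\Big),\qquad
f=\chi\fn+(1-\chi)\ff .
\]
Thus $f=\fn$ for $\rho\le1$ and $f=\ff$ for $\rho\ge2$.
The objective is $F(X)=f(x(X),y(X),a(X),\rho(X))$.
A larger penalty switches on more links of the near chain, and so moves its end further away.

\subsection{Supporting Lemmas}

\begin{lemma}[Derivative bounds]\label{lem:der}
We have $f\ge0$ and $F(0)\le512N$.
The quantities $|\partial_{x_h}f|$, $|\partial_{y_h}f|$ and $p|\partial_{a_j}f|$ are at most a universal constant $C_*$.
The Hessian of $f$ in $(x,y,a)$ has norm at most $C$.
The quantities $|\partial_\rho f|$, $|\partial_\rho^2f|$ and $\|\partial_\rho\nabla_{x,y,a}f\|_2$ are at most $CH$ and vanish for $\rho\le1$.
\end{lemma}
\begin{proof}
We use the fact that a nonnegative function $g$ with Hessian norm at most $C$ satisfies $\|\nabla g\|_2^2\le2Cg$.
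The Hessian of $\Phi$ is diagonal and bounded, so $\|\nabla\Phi\|_2^2\le C\Phi$.
Next,
\[
\nabla^2D=64\,\Gamma'(\Phi/H)\nabla^2\Phi+64H^{-1}\Gamma''(\Phi/H)\nabla\Phi\nabla\Phi^\top .
\]
The last term vanishes unless $\Phi\le2H$.
Hence $\|\nabla^2D\|\le C$ and $\|\nabla D\|_2^2\le CD$. Also $|\partial_{a_j}D|\le C/p$.

Only indices $h<D/4$ contribute to $\fn$, so $0\le\fn\le2D$.
At the origin, $D=512N$ and every $\gamma_h\ge0$, which bounds $F(0)$.
Now regard $\fn$ as a function of $(x,D)$.
Its first derivatives in $x$ are bounded, and its Hessian in $x$ is tridiagonal with bounded entries.
The factor $\Psi(D/(8h))$ varies only for $D/8<h<D/4$.
There its first two derivatives in $D$ are $O(1/D)$ and $O(1/D^2)$.
Therefore
\[
|\partial_D\fn|\le C,\qquad|\partial_D^2\fn|\le C/D,\qquad\|\partial_D\nabla_x\fn\|_2\le C/\sqrt D .
\]
By the chain rule, $|\partial_{a_j}\fn|\le C/p$ and the Hessian of $\fn$ in $(x,a)$ is bounded.
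It follows that $\|\nabla\fn\|_2\le C\sqrt H$.

Clearly $0\le\ff\le8H\rho$.
With $\gamma=\sum_h\gamma_h$ and $v=y/\rho$,
\begin{gather*}
\nabla_y\ff=-\nabla\gamma(v),\qquad \partial_\rho\ff=4H-\gamma(v)+\ip{v}{\nabla\gamma(v)},\\
\nabla_y^2\ff=-\frac{\nabla^2\gamma(v)}{\rho},\qquad
\partial_\rho\nabla_y\ff=\frac{\nabla^2\gamma(v)v}{\rho},\qquad
\partial_\rho^2\ff=-\frac{v^\top\nabla^2\gamma(v)v}{\rho}.
\end{gather*}
Only coordinates with $|v_i|<2$ contribute to the products with $v$.
So, for $\rho\ge1$, the entries of $\nabla_y\ff$ and the norm of $\nabla_y^2\ff$ are $O(1)$, and the other three expressions are $O(H)$.
The product rule completes the proof, since $\chi$ varies only on $[1,2]$.
\end{proof}

\paragraph{Oracle.}
Since $pr=d$, Lemma~\ref{lem:der} lets us write
\begin{equation}\label{eq:grad}
\nabla F(X)=\frac{C_*}{d}\sum_{\text{atoms }A}c_A(X)\,A+G_{\mathrm{rad}}(X),\qquad|c_A|\le1,\quad\|G_{\mathrm{rad}}\|_F\le CH/R .
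\end{equation}
Here $C_*c_A$ equals $\partial_{x_h}f$, $\partial_{y_h}f$ or $p\,\partial_{a_j}f$, and $G_{\mathrm{rad}}=\partial_\rho f\,\nabla\rho$.
Let $v=y/\max\{\rho,1\}$, $h=\prog(x)+1$ and $h'=\prog(v)+1$.
We call $U^h$ and $W^{h'}$ the \emph{frontier atoms}, omitting either one if its index exceeds $H$.
By~(\ref{eq:chain}), later atoms of either chain have coefficient zero.
For $\rho>2$, only $W$-atoms can have nonzero coefficients.

The oracle rounds each $c_A$ to $\lambda_A$, which equals $\mathrm{sign}(c_A)$ with probability $|c_A|$ and zero otherwise.
Independently, it draws a uniform index $j\le J$, a uniform sign $\varsigma$, and a type.
It answers as follows, and answers zero with the remaining probability.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Type & Probability & Answer\\
\midrule
1 & $\pi_1=B/(100T_0)$ & $\frac{C_*}{\pi_1d}\big[\lambda_{U^h}\,p\,(U^h_{[i(j)]}+\varsigma E_j)+\lambda_{W^{h'}}W^{h'}\big]$\\
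2 & $\pi_2=NJ/(100T_0)$ & $\frac{C_*}{\pi_2d}\sum_{A\text{ not frontier}}\lambda_AA$\\
3 & $\pi_3=1/(100T_0)$ & $G_{\mathrm{rad}}/\pi_3$\\
\bottomrule
\end{tabular}
\end{center}
The probabilities sum to at most $3N^3p^4/T_0$, which is at most one for large $C_0$.
The oracle is unbiased because $p(U^h_{[i(j)]}+\varsigma E_j)$ has mean $U^h$ over $(j,\varsigma)$.

We use two concentration inequalities for a fixed matrix $Y$.
If $A$ has independent centered Gaussian entries of variance at most $2/d$, and $O$ is Haar distributed on $SO(r)$, then
\begin{equation}\label{eq:conc}
\Pr\Big(|\ip YA|>\frac{u\|Y\|_F}{\sqrt d}\Big)\le2e^{-cu^2},\qquad
\Pr\Big(|\ip YO|>\frac{u\|Y\|_F}{\sqrt r}\Big)\le2e^{-cu^2}.
\end{equation}
The second follows from $\E O=0$ and concentration of Lipschitz functions on $SO(r)$ \citep[Theorem~5.17]{meckes}.

Call the hidden matrices \emph{regular} if three conditions hold:
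\begin{itemize}
\item $V$ and all $U^h,W^h$ have operator norm at most $3$;
\item all $U^h,W^h$ have squared Frobenius norm at least $0.9d$;
\item any two distinct atoms, and any two distinct rotations $O_j$, have inner product at most $\sqrt r$ in absolute value.
\end{itemize}
By standard Gaussian norm bounds \citep{vershynin} and~(\ref{eq:conc}), regularity fails with probability at most $CQ^2e^{-cr}\le0.01$.

\begin{lemma}[Validity of the instance]\label{lem:valid}
For regular hidden matrices and any offsets, Assumptions~\ref{a1}--\ref{a3} hold with $(\Delta,\sigma,L)=(512N,\bar\sigma,L_0)$.
Moreover, $\|\nabla F(X)\|_*\ge1/10$ whenever some $|\partial_{x_h}f|$ or $|\partial_{y_h}f|$ is at least $1/2$.
\end{lemma}
\begin{proof}
The matrices $U^h/\sqrt d$, $W^h/\sqrt d$ and $E_j/\sqrt r$ have Frobenius norm at most $3$.
Their pairwise inner products are at most $1/\sqrt r\le1/Q$ in absolute value.
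Their Gram matrix therefore has norm at most $10$.
Likewise, the Gram matrix of the $O_j/\sqrt r$ has norm at most $2$.
Since $V^\top Y$ has rank at most $r$,
\[
\|x(Y)\|_2^2+\|y(Y)\|_2^2\le\frac{10\|Y\|_F^2}{d}\le10\|Y\|_\op^2,\qquad
\|a(Y)\|_2^2\le\frac{2\|V^\top Y\|_F^2}{r}\le18\|Y\|_\op^2 .
\]
Because $R\ge H\sqrt d$, the first two derivatives of $\rho$ in direction $Y$ are at most $\|Y\|_\op/H$ and $\|Y\|_\op^2/H^2$ in absolute value when $\rho\ge1$.
Lemma~\ref{lem:der} now gives $|\nabla^2F(X)[Y,Y]|\le C\|Y\|_\op^2$.
Polarization and duality yield Assumption~\ref{a3}.
Assumption~\ref{a1} is part of Lemma~\ref{lem:der}.
For Assumption~\ref{a2}, the Gram bound and $H\le J/p$ give
\[
\E\|G\|_F^2\le\frac{Cp}{\pi_1d}+\frac{C(Hd+Jr)}{\pi_2d^2}+\frac{CH^2}{\pi_3R^2}\le\frac{CT_0}{Npd}\le\bar\sigma^2
\]
when $c_1$ is small.

Finally, suppose $|\partial_{x_h}f|\ge1/2$.
Pairing~(\ref{eq:grad}) with $U^h$ gives
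\[
3\|\nabla F\|_*\ge|\ip{\nabla F}{U^h}|\ge0.45-C_*Q\sqrt r/d-CH\sqrt d/R\ge0.3
\]
for large $C_1$ and $C_0$.
The case of $\partial_{y_h}f$ is identical.
\end{proof}

Fix a horizon $T\le T_0$.
The \emph{schedule} is the sequence of types, indices and signs drawn at steps $0,\ldots,T-1$.
It is independent of the hidden data.
We call it \emph{typical} if it has at most $B$ steps of type~1, all with distinct indices, at most $NJ$ steps of type~2, and no step of type~3.
By Markov's inequality and the birthday bound $B^2/(2J)$, it is typical with probability at least $0.96$.

The \emph{checkpoints} are $0$, $T$, and the steps of types 1 and 2.
The \emph{label} of an answer lists the atoms whose $\lambda_A$ enters it with a nonzero value, together with these values.
A type-1 answer with $\lambda_{U^h}\ne0$ is called a \emph{sample}.
An answer \emph{uses} the atoms in its label, and a sample also uses its $E_j$.
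The next lemma is the only place where the memory bound enters.

\begin{lemma}[Writes are nearly orthogonal to unseen directions]\label{lem:seg}
Fix $\omega$ and a typical schedule, and let $\kappa=C\sqrt{M+d}$.
With probability at least $0.99$ over the hidden matrices, the following hold for all offsets, all rounding outcomes, and all checkpoints $s\le t$, with $Y=X_t-X_s$.
\begin{enumerate}
\item[(a)] If no answer in $[s,t)$ uses the atom $A$, where $A=U^h$ or $A=W^h$, then $|\ip YA|\le\kappa\|Y\|_F/\sqrt d$.
\item[(b)] If no answer in $[s,t)$ uses $E_j$, then $|\ip Y{E_j}|\le\kappa\|V\|_\op\|Y\|_F/\sqrt r$.
\item[(c)] If the answer at $s$ is a sample containing $U^h_{[i(j)]}+\varsigma E_j$, and the answers in $(s,t)$ use only $W$-atoms, then $|\ip Y{U^h-\varsigma E_j}|\le\kappa\|Y\|_F/\sqrt d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $s,t$, a state $z\in\{0,1\}^M$, and a sequence of labels for the steps in $[s,t)$.
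Start the optimizer at time $s$ in state $z$ and feed it the answers prescribed by these labels.
Let $\widetilde Y$ be the sum of its writes.
By~(\ref{eq:wo}), this experiment does not require $X_s$, and $\widetilde Y$ depends on the hidden matrices only through the prescribed answers.

In case (a), $\widetilde Y$ is independent of $A$.
In case (b), $(\widetilde Y,V)$ is independent of $O_j$.
Moreover $\ip{\widetilde Y}{E_j}=\ip{V^\top\widetilde Y'}{O_j}$, where $\widetilde Y'\in\R^{d\times r}$ is block $i(j)$ of $\widetilde Y$.

In case (c), condition on $O_j$ and the $W$-atoms.
Then $VO_j$ has i.i.d.\ $\mathcal N(0,1/d)$ entries and is independent of $U^h$.
The sum and difference of two i.i.d.\ Gaussians are independent.
Hence $U^h-\varsigma E_j$ is independent of $U^h_{[i(j)]}+\varsigma E_j$, and therefore of $\widetilde Y$.
Its entries are independent with variance at most $2/d$.

In each case, (\ref{eq:conc}) shows that the bound fails for $\widetilde Y$ with probability at most $2e^{-c\kappa^2}$.
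There are at most $4NJ$ checkpoints and $3^Q$ labels for each.
The number of choices of $s,t,z$, labels and test matrix is thus at most
\[
(4NJ)^2\,2^M\,3^{4NJQ}(Q+1)\le\exp(M+CN^5p^8)\le\exp(C(M+d)).
\]
A union bound covers them all.
For any offsets and rounding outcomes, the actual increment $Y$ is one of these matrices $\widetilde Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:norm}}
Fix $\omega$, a typical schedule, the uniform random variables used for rounding, and regular hidden matrices satisfying Lemma~\ref{lem:seg}.
None of these conditions involves the offsets.
They remain independent and uniform, and the run is a deterministic function of them.
By~(\ref{eq:size}), for large $C_0$,
\[
\zeta:=\frac{R\kappa}{d^{3/2}}\le\frac{CC_1}{\sqrt{C_0}\,Np^{5/2}}\le\frac1{400Np^{5/2}} .
\]
Call a checkpoint $t$ \emph{near} if $\rho(X_t)\le2$.
Time $0$ is near, and answers at other checkpoints use only $W$-atoms unless those checkpoints are near.
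An increment $Y$ between two near checkpoints has $\|Y\|_F\le4R$.
Lemma~\ref{lem:seg} then gives
\begin{equation}\label{eq:cross}
|x_h(Y)|\le4\zeta\ \text{ if $U^h$ is unused},\qquad
|a_j(Y)|\le12\zeta p^{3/2}\le\frac1{32p}\ \text{ if $E_j$ is unused},
\end{equation}
where ``unused'' refers to the interval of the increment.

Number the samples $b=1,2,\ldots$ in order; there are at most $B$.
Let sample $b$ occur at time $t_b$, which is near, with index $j_b$ and sign $\varsigma_b$.
Let $t_b^+$ be the next near checkpoint, and set
\[
Y^{(b)}=X_{t_b^+}-X_{t_b},\qquad\alpha_b=a_{j_b}(Y^{(b)}),\qquad u_b=\min\{1,|\alpha_b|/p\}.
\]
If sample $b$ or the time $t_b^+$ does not exist, set $u_b=0$.
Call $b$ \emph{exposed} if $p|\alpha_b|-\theta_{j_b}\in\Z+[0,1/4]$.

\paragraph{Step 1: the far chain is not completed.}
If $W^h$ is unused before a checkpoint, Lemma~\ref{lem:seg}(a) with $s=0$ gives $|y_h|\le\zeta\rho$ there, so $|v_h|\le1/2$.
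Thus $\prog(v)$ is at most the largest index of a $W$-atom used so far.
A type-2 answer cannot increase this index, and a type-1 answer increases it by at most one.
Hence $\prog(v(X_T))\le B<H$.

\paragraph{Step 2: unexposed noise stays in the weights.}
We first claim that $E_j$ is not used before a sample with index $j$.
Indeed, if $E_j$ is unused before a near checkpoint, then $|a_j|\le1/(32p)$ there by~(\ref{eq:cross}).
So $\phi_{\theta_j}(a_j)=\phi'_{\theta_j}(a_j)=0$ for every value of $\theta_j$, and a type-2 answer cannot use $E_j$.
The claim follows by induction over the checkpoints.

Now let $b$ be unexposed.
We show by induction over the near checkpoints $t\ge t_b^+$ that $E_{j_b}$ is unused in $[t_b^+,t)$ and that
\begin{equation}\label{eq:frozen}
|a_{j_b}(X_t)-\alpha_b|\le1/(16p).
\end{equation}
Given the first statement, (\ref{eq:frozen}) follows by applying~(\ref{eq:cross}) to $X_{t_b}-X_0$ and to $X_t-X_{t_b^+}$.
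Then~(\ref{eq:stair}) shows that $E_{j_b}$ has coefficient zero at time $t$.
Indices of samples are distinct, so $E_{j_b}$ is not used at time $t$ either.
This completes the induction.

\paragraph{Step 3: most written noise is unexposed.}
By the first claim of Step 2, the answers before time $t_b^+$ can be computed from $\theta_{j_1},\ldots,\theta_{j_{b-1}}$ alone.
We may therefore simulate the run while revealing $\theta_{j_b}$ only after $j_b$ and $\alpha_b$ are determined.
This offset is new, so $b$ is exposed with conditional probability $1/4$.
Let $e_b$ be the indicator of this event.
For $u\in[0,1]$, convexity and the values at the endpoints give $\frac14e^{u/2}+\frac34e^{-u/2}\le1$.
Hence $\E\exp(\sum_bu_b(e_b-1/2))\le1$.
With probability at least $1-e^{-3}\ge0.95$ over the offsets,
\begin{equation}\label{eq:mart}
\sum_{b\text{ unexposed}}u_b\ge\frac12\sum_bu_b-3 .
\end{equation}

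\paragraph{Step 4: each link requires writing noise.}
Suppose that $T$ is near, and let $h^*=\prog(x(X_T))$.
For $1\le h\le h^*$, let $s_h$ be the first near checkpoint with $\prog(x)\ge h$.
Before $s_h$, the atom $U^h$ is used only by samples, and the atoms $U^{k}$ with $k>h$ are unused.
By~(\ref{eq:cross}), $|x_k(X_{s_h})|\le1/2$ for $k>h$.
Therefore $|x_h(X_{s_h})|>1/2$.

Let $\mathcal B_h$ be the set of samples before $s_h$ that use $U^h$.
Split $[0,s_h)$ into the intervals $[t_b,t_b^+)$ for $b\in\mathcal B_h$ and at most $B+1$ gaps.
All endpoints are near.
Each gap contributes at most $4\zeta$ to $|x_h|$, by~(\ref{eq:cross}).
For $b\in\mathcal B_h$, Lemma~\ref{lem:seg}(c) gives $|x_h(Y^{(b)})-\varsigma_b\alpha_b/p|\le4\zeta$.
Thus
\[
\frac12<\sum_{b\in\mathcal B_h}\frac{|\alpha_b|}{p}+4(2B+1)\zeta\le\sum_{b\in\mathcal B_h}\frac{|\alpha_b|}{p}+\frac14 .
\]
It follows that $\sum_{b\in\mathcal B_h}u_b\ge1/4$.
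The sets $\mathcal B_h$ are disjoint and nonempty, so
\begin{equation}\label{eq:links}
h^*\le B<H,\qquad\sum_bu_b\ge h^*/4 .
\end{equation}

\paragraph{Step 5: the gradient is large.}
Assume~(\ref{eq:mart}).
If $\chi<1/2$ at $X_T$, then $\rho>1$, and Step 1 with~(\ref{eq:chain}) gives an index with $|\partial_{y_h}f|\ge1/2$.
Otherwise $T$ is near.
Combining~(\ref{eq:stair}), (\ref{eq:frozen}), (\ref{eq:mart}) and~(\ref{eq:links}), the penalty at $X_T$ satisfies
\[
\Phi\ge\sum_{b\text{ unexposed}}\Big(u_b-\frac3{p^2}\Big)\ge\frac{h^*}{8}-3-3N\ge\frac{h^*}8-6N .
\]
By~(\ref{eq:budget}), $D\ge128N+8h^*\ge8(h^*+1)$.
The first index $h$ with $|x_h|<1$ is at most $h^*+1$, so $\Psi(D/(8h))=1$.
By~(\ref{eq:chain}) and the monotonicity of the links, $-\partial_{x_h}f\ge\chi\ge1/2$.

In both cases, Lemma~\ref{lem:valid} gives $\|\nabla F(X_T)\|_*\ge1/10$.
So the matrices are regular and the gradient is this large with probability at least $1-0.04-0.01-0.01-0.05=0.89$.
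Conditioning the hidden matrices on regularity gives the required distribution. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:scale}
Let $c_2=(4C_0)^{-1/10}$, and choose
\[
N=\Big\lfloor\frac{K}{400\cdot512\,L_0}\Big\rfloor,\qquad p=\lfloor c_2P\rfloor,\qquad d=p\lfloor m/p\rfloor,\qquad\bar\sigma=\frac{\sigma}{20\epsilon},
\]
where we may take $L_0\ge1$.
The hypotheses ensure $N,p\ge1$, and $p\le m$ gives $m/2\le d\le m$.
Since $N\le K$,
\[
C_0N^5p^{10}(M+d)\le C_0c_2^{10}m^2\le d^2 ,
\]
so~(\ref{eq:size}) holds.

Take $(F,G)$ from Theorem~\ref{thm:norm}, and put $\beta=20\epsilon L_0/L$.
Let $X'$ denote the top-left $d\times d$ submatrix of $X\in\R^{m\times n}$.
Use the objective $20\epsilon\beta F(X'/\beta)$ and the oracle $20\epsilon\,G(X'/\beta,\xi)$, padded with zeros.
Taking a submatrix does not increase the operator norm, and padding preserves the nuclear norm.
The new problem therefore has smoothness $L$, variance at most $\sigma^2$, and gap at most $20\epsilon\beta\cdot512N\le\Delta$.

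A write-only optimizer for this problem induces one for $(F,G)$ with the same state.
Gradient norms are multiplied by $20\epsilon$, and $T_0\ge cP\,\TM$.
This proves the probability bound.
Averaging it over $t<T$ yields a problem with $\frac1T\sum_{t<T}\E\|\nabla F(X_t)\|_*\ge3\epsilon/2$. \qed

\section{Detailed Upper-Bound Analysis}\label{app:upper}

\subsection{Supporting Lemma}
\begin{lemma}[Volume of the nuclear ball]\label{lem:vol}
The ball $\{A\in\R^{m\times n}:\|A\|_*\le s\}$ has volume at most $(20s/(m\sqrt n))^{mn}$.
\end{lemma}
\begin{proof}
Urysohn's inequality \citep{pisier} states that a convex body $\mathcal C$ has volume at most that of the Euclidean ball of radius $\E\sup_{A\in\mathcal C}\ip gA/\E\|g\|_F$, where $g$ is standard Gaussian.
Here the numerator is $s\,\E\|g\|_\op\le2s\sqrt n$ and the denominator is at least $\sqrt{mn}/2$.
The Euclidean unit ball has volume at most $(5/\sqrt{mn})^{mn}$.
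\end{proof}

\subsection{Proof of Lemma~\ref{lem:quant}}
A matrix with entries bounded by $\nu$ has nuclear norm at most $\nu m\sqrt n$.
Let $\mathcal K$ be the set of integer matrices of nuclear norm at most $64m\sqrt n$.
The unit cubes centered at its points have disjoint interiors and lie in the nuclear ball of radius $65m\sqrt n$.
By Lemma~\ref{lem:vol}, $|\mathcal K|\le1300^{mn}\le2^{11mn}$.

The procedure stores the index of a matrix $I\in\mathcal K$ and the exponent $i$ of a scale $\nu=2^i\nu_0$, where $\nu_0=\epsilon/(100m\sqrt n)$.
Initially $I=0$ and $i=0$.
When a chunk arrives, the corresponding entries of $I$ are set to the nearest integers to those of $\bar G/\nu$.
Then, while $I\notin\mathcal K$, the scale is doubled and $I$ is replaced by $I/2$ rounded to nearest integers.
The output is $\widehat A=\nu I$.

Every processed entry of $\nu I$ has error at most $\nu$.
This holds on arrival.
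After a doubling, the old error and the new rounding error are each at most half the new scale, so it continues to hold.

Let $\bar G'$ be the processed part of $\bar G$, padded with zeros.
It is the sum of two padded submatrices of $\bar G$, so $\|\bar G'\|_*\le2\|\bar G\|_*$.
A doubling therefore occurs only if
\[
64\nu m\sqrt n<\|\nu I\|_*\le2\|\bar G\|_*+\nu m\sqrt n .
\]
After it, $\nu m\sqrt n<4\|\bar G\|_*/63\le\|\bar G\|_*/15$.
Thus $\nu m\sqrt n\le\max\{\epsilon/100,\|\bar G\|_*/15\}$ at all times.
This bounds both the error and the exponent. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{Parameter choices.}
Set
\[
\eta=\frac{\epsilon}{30L},\qquad\tau=\Big\lceil\frac{2\cdot10^4m\sigma^2}{\epsilon^2}\Big\rceil,\qquad S=\lceil900K\rceil,\qquad\ell=\lceil\Lambda/w\rceil .
\]
Since $\ell\le mn$, we may use chunks of at most $2mn/\ell$ entries.
Before being added to its running sum, each gradient entry is clipped to $[-g_{\max},g_{\max}]$ and rounded to the nearest multiple of $\nu_0$.
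Here $g_{\max}=C'mK^2\sigma^2/\epsilon$ for a large constant $C'$.
Each running sum takes $O(\Lambda)$ bits, so the whole record takes $O(wmn)$ bits.
It fits in a matrix modulo some odd $q\le2^{O(w)}$.

A matrix $\Xi$ with independent centered entries bounded by $q\delta$ satisfies $\E\|\Xi\|_\op^2\le C(q\delta)^2n$ \citep[Theorem~4.4.5]{vershynin}.
With a large enough constant in the hypothesis on $\delta$, every such matrix has
\begin{equation}\label{eq:dither}
\E\|\Xi\|_\op^2\le\eta^2 .
\end{equation}
This applies to the rounding errors and to the stored digits in~(\ref{eq:pack}).
Counting one step for initialization, the algorithm takes $T=1+S\ell\tau=O((\Lambda/w)\TM)$ steps.

\paragraph{The stored digits smooth the objective.}
The mask $\Omega_t$ is independent of the record and of all earlier steps.
Hence $X_t=\bar X+\Xi_t$ for $t\ge1$, where $\Xi_t$ is uniform on a fixed symmetric grid and independent of the past.
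Within a round, the answers are therefore i.i.d.\ unbiased estimates of $A=\nabla\widetilde F(\bar X)$, where $\widetilde F(X)=\E F(X+\Xi)$.
The function $\widetilde F$ satisfies Assumption~\ref{a3}, and $\inf\widetilde F\ge\inf F$.
By~(\ref{eq:dither}), the answers have variance at most $\sigma^2+L^2\eta^2\le2\sigma^2$.
The first center satisfies $\E\widetilde F(\bar X)-\inf\widetilde F\le\Delta+L\eta^2\le2\Delta$.

\paragraph{Estimation error.}
Condition on the start of a round, and let $\bar G$ collect the chunk averages.
All chunks use answers with the same distribution, so the chunk variances add up to at most $2\sigma^2/\tau$.
Sampling thus contributes at most $\sqrt{2m\sigma^2/\tau}\le\epsilon/100$ to $\E\|\bar G-A\|_*$.
Rounding to multiples of $\nu_0$ contributes at most $\epsilon/200$.

Clipping changes an entry $g$ by at most $g^2/g_{\max}$, and the nuclear norm is at most the sum of absolute entries.
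So clipping contributes at most $(2\sigma^2+\|A\|_*^2)/g_{\max}$.
Smoothness gives $\|\nabla F(X_0)\|_*\le\sqrt{2L\Delta}$.
Each round moves $\bar X$ by at most $\eta+q\delta\sqrt{mn}\le C\sqrt m\,\eta$ in operator norm.
Hence $\|A\|_*\le CK\sqrt m\,\epsilon$ throughout, and clipping contributes at most $\epsilon/200$.

In total, $\E\|\bar G-A\|_*\le\epsilon/50$.
Lemma~\ref{lem:quant} then gives
\[
\E\|\widehat A-A\|_*\le\|A\|_*/15+\epsilon/30 .
\]

\paragraph{Descent.}
We use the standard inequality $\ip A{\msign(\widehat A)}\ge\|A\|_*-2\|\widehat A-A\|_*$; see, for example, the proof of Lemma~2 of \citet{dram}.
The rounding error is centered and satisfies~(\ref{eq:dither}).
The next center $\bar X^+$ therefore obeys
\[
\E\widetilde F(\bar X^+)\le\widetilde F(\bar X)-\eta\Big(\frac{13}{15}\|A\|_*-\frac{\epsilon}{15}\Big)+2L\eta^2
=\widetilde F(\bar X)-\frac{\eta}{15}\big(13\|A\|_*-2\epsilon\big).
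\]
Since $2\Delta/(\eta S)\le\epsilon/15$, summing shows that the average of $\E\|A\|_*$ over the rounds is at most $3\epsilon/13$.
At each step of a round, $\E\|\nabla F(X_t)-A\|_*\le2L\eta=\epsilon/15$.
The initial step adds at most $\epsilon\sqrt{2K}/T\le\epsilon/100$ to the average.
These three terms sum to less than $\epsilon$, which proves (a).

For (b), keep the record in a separate state, query at $\bar X$, and omit the rounding of the weights.
This optimizer is write-only, and the same proof applies with $\Xi=0$.

\paragraph{Necessity of the resolution.}
For (c), consider the cube $[0,21\delta_*)^{m\times n}$, which lies in a fundamental domain of $\delta\Z^{m\times n}$.
Its points within nuclear distance $m\epsilon/L$ of the grid have total volume at most that of one nuclear ball of this radius.
By Lemma~\ref{lem:vol}, this is at most $(20\delta_*)^{mn}$.
So some $X^*$ in the cube is farther than $m\epsilon/L$ from every grid point.

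Take $F(X)=\frac{L}{2m}\|X-X^*\|_F^2$ with exact gradients and $X_0=0$.
Assumption~\ref{a3} holds because $\|Y\|_*\le m\|Y\|_\op$.
The gap is at most $Ln(21\delta_*)^2/2\le221\epsilon^2/L\le\Delta$.
At every grid point, $\|\nabla F(X)\|_*=\frac Lm\|X-X^*\|_*>\epsilon$. \qed

\subsection{Proof of Corollary~\ref{cor}}
If a write-only optimizer succeeds in at most $\lambda\TM$ steps, Theorem~\ref{thm:lower} forces $P\le C\lambda$ for a suitable constant $C$.
Hence $M+m\ge cm^2/(\lambda^{10}K^5)$.
The right side is much larger than $m$ when $\lambda=o(m^{1/10})$, which gives the first claim.
The second is Theorem~\ref{thm:upper}(a) with $w=\Lambda=O(\log m)$. \qed

\end{document}
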